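\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Asymptotic Normality for Subsampling\\ in Linear Models with Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling with the corrected likelihood allows a linear model to be fitted to massive data whose covariates are measured with error. Ju, Liu, Wang and Zhao (2024) derived the conditional asymptotic normality of the resulting estimators in several stages, arguing separately for sampling with replacement and for perturbation subsampling. We give one short proof for both. A deterministic inequality bounds the whole nonlinear part of the estimator by the squared error of a single weighted average. One variance calculation then replaces the separate estimates for the score and the Hessian, the expansion of the inverse Hessian, and Slutsky's theorem. The theorem as printed can fail when its covariance matrix degenerates. For independent and identically distributed data, we determine the models in which this can happen and prove the printed theorem in all the others.
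\end{abstract}

\section{Introduction}

When a data set is too large to analyze repeatedly, a model can be fitted to a weighted random subsample. A normal approximation to the resulting error, given the full data, is then needed both to report uncertainty and to choose the sampling probabilities. Such an approximation has to be established for each new sampling scheme, so it is useful to have a proof that is short and uses little about the scheme.

For sampling with replacement, \citet{WZM} proved conditional asymptotic normality in logistic regression, and \citet{Ai} treated generalized linear models. \citet{Ma} obtained limit distributions for sampled least squares. \citet{WZW} compared sampling with replacement and Poisson sampling for general concave criteria. \citet{WZD} reduced the analysis of sketched least squares to the normality of quadratic forms. \citet{YJ} proposed perturbation subsampling. Recently, \citet{Ham} analyzed randomly weighted least squares by combining a law of large numbers for the Gram matrix, a conditional limit theorem for the score, and Slutsky's theorem.

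For covariates measured with error, ordinary least squares is inconsistent \citep{Fuller}, and the corrected likelihood of \citet{Nak} restores consistency. \citet{Ju} combined this correction with subsampling. Their main result, Theorem~2 of that paper, is the conditional asymptotic normality of the general subsampling estimator. Their proof bounds the score and the Hessian entry by entry, verifies Lindeberg's condition, expands the inverse Hessian, and applies Slutsky's theorem after an orthogonal transformation. These steps are then repeated for perturbation subsampling.

This paper gives a shorter route. Let $D$ be the error of the subsample estimator and $S$ its linear part. We place the Hessian and the score side by side in one matrix, and let $\rho$ be the squared sampling error of that matrix. For every subsample, including those with a singular Hessian,
\[
|e^{\ii t^TD}-e^{\ii t^TS}|\le(8+\|t\|)\rho .
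\]
The mean of $\rho$ is a single variance, of order $1/r$ for a subsample of size $r$. Since $S$ is a sum of independent terms, we obtain an explicit normal approximation to the characteristic function of $D$. Standardizing amounts to a substitution for $t$, and averaging $m$ perturbation runs amounts to taking an $m$th power.

The ingredients are classical. The linear equation for $D$ is also the starting point of \citet{Ju}. Our estimate of its solution is the usual perturbation bound for linear systems, of the kind used for sampled least squares by \citet{Dri}. Our treatment of $S$ is the textbook proof of the central limit theorem \citep[Section~27]{Bil}, which we write out. The simplification comes from controlling everything else by $\rho$ before taking expectations.

The printed theorem needs a qualification, because its assumptions allow the covariance matrix to degenerate, and the conclusion can then be false (Example~\ref{ex:deg}). We prove the normal approximation under the original assumptions alone. We deduce its standardized form under a nondegeneracy condition that the original proof uses without stating. For the i.i.d.\ model, we show that this condition is automatic whenever the printed theorem is true.

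Section~2 sets up the model and states the deterministic inequality. Sections~3 and~4 treat the two sampling schemes, Section~5 gives counterexamples, and Section~6 concludes. Proofs are in Appendix~A, whose first three items form the complete proof of the main theorem.

\section{The Linear Measurement Error Model}

\subsection{Model}

Let the dimension $p$ be fixed, and let
\[
y_i=X_i^T\beta+\epsilon_i,\qquad W_i=X_i+U_i,\qquad i=1,\dots,n.
\]
The errors $\epsilon_i$ are centered with variance $\sigma^2$. Each $U_i$ is centered, is independent of $(X_i,\epsilon_i)$, and has a known covariance matrix $\Sigma_{uu}$. We observe $\mathcal F_n=\{(W_i,y_i)\}_{i=1}^n$, and write $P_*$, $E_*$ and $\Var_*$ for operations conditional on $\mathcal F_n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Limits are taken as $n,r\to\infty$.

We write $Z_n\xrightarrow{d}N_p(0,I)$ \emph{given $\mathcal F_n$} if the conditional distribution function of $Z_n$ converges in probability, at each point, to that of $Z\sim N_p(0,I)$. As in L\'evy's continuity theorem, it suffices that $E_*e^{\ii u^TZ_n}\to e^{-\|u\|^2/2}$ in probability for each $u$. Indeed, Fourier inversion and dominated convergence then give $E|E_*f(Z_n)-Ef(Z)|\to0$ for smooth compactly supported $f$, and such functions approximate an orthant and its complement from inside.

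\subsection{Parameter estimation}

For an array $x=(x_1,\dots,x_n)$ of vectors or matrices and real weights $w_1,\dots,w_n$, put
\[
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad x^*=\frac1n\sum_{i=1}^n w_ix_i .
\]
The weighted corrected loss is
\[
\ell_w(b)=\frac1{2n}\sum_{i=1}^n w_i(y_i-W_i^Tb)^2-\frac12\,b^T\Sigma_{uu}b .
\]
Denote its minimizer by $\beta_w$. If there is no unique minimizer, $\beta_w$ may be given any value.

With unit weights the Hessian is $H=\overline{WW^T}-\Sigma_{uu}$. We work throughout on the event that $H$ is positive definite, whose probability tends to one under Assumption~\ref{a1} below. The full data estimator is $\hat\beta=H^{-1}\overline{Wy}$. With $e_i=y_i-W_i^T\hat\beta$ and $g_i=W_ie_i$, its normal equation reads
\begin{equation}\label{eq:normal}
\bar g=-\Sigma_{uu}\hat\beta .
\end{equation}
Form the $p\times(p+1)$ matrices $M_i=H^{-1}(W_iW_i^T,\ g_i)$, and define
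\[
(B,\ S)=M^*-\bar M,\qquad \rho=\|M^*-\bar M\|^2=\|B\|^2+\|S\|^2,\qquad D=\beta_w-\hat\beta .
\]
Here $S=H^{-1}(g^*-\bar g)$ is the last column of $M^*-\bar M$.

\begin{lemma}\label{lem}
If $\rho\le1/4$, then $\ell_w$ has a unique minimizer, and
\[
D+BD=S,\qquad \|D\|\le2\|S\|,\qquad \|D-S\|\le\rho .
\]
Consequently, for all weights and all $t\in\mathbb R^p$,
\begin{equation}\label{eq:point}
\min(\|D\|^2,1)\le4\rho,\qquad |e^{\ii t^TD}-e^{\ii t^TS}|\le(8+\|t\|)\rho .
\end{equation}
\end{lemma}

\section{Subsampling with Replacement Based on Corrected Likelihood}

We recall the general algorithm of \citet{Ju}, state the main theorem, and then apply its proof to their two-step algorithm.

\subsection{General subsampling algorithm}

\begin{algo}\label{alg1}
Choose positive probabilities $\pi_1,\dots,\pi_n$, which may depend on $\mathcal F_n$. Draw indices $I_1,\dots,I_r$ independently from this distribution. Return $\tilde\beta=\beta_w$, where $w_i=\#\{j:I_j=i\}/(r\pi_i)$.
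\end{algo}

Given the data, $x^*$ is the sum of the independent terms $\xi_j(x)=x_{I_j}/(nr\pi_{I_j})$. For $s\ge2$ they satisfy
\begin{equation}\label{eq:scheme}
E_*x^*=\bar x,\qquad \sum_jE_*\|\xi_j(x)\|^s\le K_s\,r^{1-s}\,\overline{\|x\|^s},
\end{equation}
with $K_s=\max_i(n\pi_i)^{1-s}$, because the sum equals $r^{1-s}n^{-1}\sum_i(n\pi_i)^{1-s}\|x_i\|^s$. By \eqref{eq:normal}, the conditional covariance matrices of $g^*$ and $S$ are
\[
V_c=\frac1{rn^2}\sum_{i=1}^n\frac{g_ig_i^T}{\pi_i}-\frac1r(\Sigma_{uu}\hat\beta)(\Sigma_{uu}\hat\beta)^T
\qquad\text{and}\qquad V=H^{-1}V_cH^{-1}.
\]

\subsection{Asymptotic properties}

\begin{assumption}\label{a1}
$H$ has a positive definite limit in probability.
\end{assumption}
\begin{assumption}\label{a2}
$n^{-1}\sum_i(\|W_i\|^4+e_i^4)=O_P(1)$.
\end{assumption}
\begin{assumption}\label{a3}
$\max_i(n\pi_i)^{-1}=O_P(1)$.
\end{assumption}
\begin{assumption}\label{a4}
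$n^{-1}\sum_i\|g_i\|^{2+\delta}=O_P(1)$ for some $\delta>0$.
\end{assumption}

These are Assumptions 1--4 of \citet{Ju}. By Jensen's inequality we may decrease $\delta$, and we take $\delta\le1$. The letter $C$ denotes a positive quantity, determined by the data and the sampling design, that is $O_P(1)$ under the assumptions in force. It may change from line to line, but does not depend on the variables $t$, $\Delta$ and $m$ below.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, for $0<\Delta\le\sqrt r$,
\[
P_*\big(\|\tilde\beta-\hat\beta\|\ge\Delta r^{-1/2}\big)\le C/\Delta^2 .
\]
\end{theorem}

\begin{theorem}[Main theorem]\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, for all $t\in\mathbb R^p$,
\begin{equation}\label{eq:main}
\Big|E_*e^{\ii t^T(\tilde\beta-\hat\beta)}-e^{-t^TVt/2}\Big|
\le C\Big(\frac{1+\|t\|}{r}+\frac{\|t\|^{2+\delta}}{r^{1+\delta}}\Big).
\end{equation}
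In particular, $V^{-1/2}(\tilde\beta-\hat\beta)\xrightarrow{d}N_p(0,I)$ given $\mathcal F_n$, provided that
\begin{equation}\label{eq:nd}
\|(rV)^{-1}\|=O_P(1),
\end{equation}
where the norm is taken to be infinite if $V$ is singular.
\end{theorem}

\begin{remark}
These results correspond to Theorems 1 and 2 of \citet{Ju}, whose hypothesis $r=o(n)$ is not needed. Even without \eqref{eq:nd}, the characteristic functions of $\sqrt r(\tilde\beta-\hat\beta)$ and $N_p(0,rV)$ differ by $O_P(r^{-\delta/2})$ at each point. The original proof relies on \eqref{eq:nd} twice: it checks Lindeberg's condition before standardizing, and it treats $V^{-1/2}$ as $O_P(\sqrt r)$ in the remainder.
\end{remark}

The next result is not used in proving Theorem~\ref{t2}. It determines when \eqref{eq:nd} follows from the model.

\begin{theorem}\label{t3}
Let the $(X_i,U_i,\epsilon_i)$ be i.i.d.\ copies of $(X,U,\epsilon)$, with $E(\epsilon\mid X)=0$ and $\Var(\epsilon\mid X)=\sigma^2>0$. Suppose that Assumptions \ref{a1} and \ref{a2} hold, and put $W=X+U$ and $G=W(\epsilon-U^T\beta)$.
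\begin{itemize}
\item[(i)] $\overline{gg^T}$ converges in probability to the positive definite matrix $E(GG^T)$.
\item[(ii)] If no vector $u$ satisfies $u^TG\ge1$ almost surely, then Assumption~\ref{a3} implies \eqref{eq:nd}.
\item[(iii)] If such a vector exists, then some probabilities satisfying Assumption~\ref{a3} make $V$ singular with probability tending to one.
\end{itemize}
\end{theorem}

\begin{remark}
In case (ii) we recover the printed theorem with no added hypothesis. In case (iii) it cannot hold for all the probabilities it admits. Case (ii) includes normal errors $\epsilon$ independent of $X$, since $u^TG$ is then, given $(X,U)$, either zero or a nondegenerate normal variable. It also includes models without measurement error, where $EG=0$.
\end{remark}

\subsection{Two-step optimal subsampling algorithm}

The optimal probabilities of \citet{Ju} are proportional to $\|H^{-1}g_i\|$ or to $\|g_i\|$, and so involve $\hat\beta$. Their two-step algorithm estimates these probabilities from a uniform pilot sample of size $r_0$, makes $r$ further draws, and pools the two samples. Its output is $\breve\beta=\beta_w$ with $w=(r_0w^{(0)}+rw^{(1)})/(r_0+r)$, where $w^{(0)}$ and $w^{(1)}$ are the weights of Algorithm~\ref{alg1} in the two steps.

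\begin{theorem}\label{t4}
Let $1\le r_0=o(r)$, and let Assumption~\ref{a3} and $V$ refer to the probabilities of the second step. Under Assumptions \ref{a1}--\ref{a3}, $\breve\beta-\hat\beta=O_P(r^{-1/2})$. If Assumption~\ref{a4} and \eqref{eq:nd} also hold, then $V^{-1/2}(\breve\beta-\hat\beta)\xrightarrow{d}N_p(0,I)$ given $\mathcal F_n$.
\end{theorem}

This corresponds to Theorems 4 and 5 of \citet{Ju}, which require $r_0=o(\sqrt r)$. The conditional form of the rate follows from Markov's inequality, since $EP_*(\cdot)=P(\cdot)$.

\section{Perturbation Subsampling Based on Corrected Likelihood}

\subsection{Perturbation subsampling algorithm}

\begin{algo}
Let $q_n=r/n$. Independently of one another and of the data, generate $\mu_i\sim\mathrm{Bernoulli}(q_n)$ and copies $\nu_i$ of a variable $\nu$ with mean $1/q_n$ and variance $b_n^2$, for $i=1,\dots,n$. Compute $\beta_w$ with $w_i=\mu_i\nu_i$. Return the average $\check\beta^{(m)}$ of $m$ independent runs.
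\end{algo}

In each run, $x^*$ is the sum of the independent terms $\xi_j(x)=\mu_j\nu_jx_j/n$. Since $E|\mu_j\nu_j/n|^s=n^{-1}r^{1-s}E|q_n\nu|^s$, property \eqref{eq:scheme} holds again, now with $K_s=E|q_n\nu|^s$. Moreover $\Var(w_i)=a_n/q_n$, where $a_n=1-q_n+b_n^2q_n^2$. Hence
\[
\Var_*(S)=\frac{a_n}{r}\,\Sigma,\qquad\text{where}\quad \Sigma=H^{-1}\,\overline{gg^T}\,H^{-1}.
\]

\subsection{Asymptotic properties}

\begin{assumption}\label{a5}
$\limsup_nE|q_n\nu|^{2+\alpha}<\infty$ for some $\alpha>0$.
\end{assumption}

This is the higher moment condition in Assumption 5 of \citet{Ju}. It implies their second moment condition.

\begin{theorem}\label{t5}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold, and that $m=o(r)$.
\begin{itemize}
\item[(i)] For $\Delta>0$, we have $P_*\big(\|\check\beta^{(m)}-\hat\beta\|\ge\Delta(mr)^{-1/2}\big)\le C(m/r+1/\Delta)$.
\item[(ii)] If also Assumption~\ref{a4} holds, $r=o(n)$ and $\|\Sigma^{-1}\|=O_P(1)$, then, given $\mathcal F_n$,
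\[
\sqrt{mr/a_n}\;\Sigma^{-1/2}(\check\beta^{(m)}-\hat\beta)\xrightarrow{d}N_p(0,I).
\]
\end{itemize}
\end{theorem}

\begin{remark}
In the i.i.d.\ model the condition on $\Sigma$ is automatic, by Theorem~\ref{t3}(i). Theorem~\ref{t5} corresponds to Theorems 6 and 7 of \citet{Ju}, whose proofs apply to fixed $m$. Their statements leave $m$ unrestricted, and Examples \ref{ex:norm} and \ref{ex:bias} show that they fail in that generality.
\end{remark}

\section{Examples}

All three examples use $p=1$, $\beta=1$ and i.i.d.\ data, with independent symmetric variables $X=\pm\frac14$, $\epsilon=\pm\frac14$ and $U=\pm1$. Then $H\to1/16$ and $\hat\beta\to1$ in probability, so Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold. Also
\[
G=-(1+XU)(1-\epsilon U)\in[-25/16,\,-9/16].
\]
For perturbation subsampling we let $q_n\nu$ be uniform on $[0,2]$.

\begin{example}[Degenerate covariance]\label{ex:deg}
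Let $r=o(n)$. With probability tending to one, every $g_i$ lies in $[-2,-1/2]$. The optimal probabilities $\pi_i=g_i/(n\bar g)$ then lie in $[1/(4n),4/n]$ and give $V=0$.

Requiring $V$ to be invertible does not repair the printed theorem. Move mass $1/(8n)$ from the second index to the first. Assumption~\ref{a3} still holds, and now $V>0$. With conditional probability at least $1-8r/n$, neither index is drawn, so that $g^*=\bar g$ and $S=0$. By Lemma~\ref{lem} and the bound \eqref{eq:rho} on $E_*\rho$, we have $\tilde\beta=\hat\beta$ with probability tending to one. Thus $V^{-1/2}(\tilde\beta-\hat\beta)$ converges to zero.
\end{example}

\begin{example}[The normalization when $mr\ge n$]\label{ex:norm}
Theorem 7(ii) of \citet{Ju} replaces $\sqrt{mr}$ by $\sqrt n$ when $mr\ge n$. Take $r=\lfloor n^{2/3}\rfloor$ and $m=\lceil4n/r\rceil$. Then $m=o(r)$ and $mr/n\to4$. By Theorem~\ref{t5}, their statistic has the limit $N(0,1/4)$ rather than $N(0,1)$.
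\end{example}

\begin{example}[Bias under averaging]\label{ex:bias}
Averaging does not remove a bias of order $1/r$, as is known for subbagging \citep{Zou}. Let $r=\lfloor n^{1/3}\rfloor$, $m\to\infty$ and $m=o(r^2)$, so that eventually $mr<n$. Appendix~A shows that, for a constant $c>0$,
\begin{equation}\label{eq:bias}
\check\beta^{(m)}-\hat\beta=\frac1m\sum_{k=1}^mS_k+\frac{c+o_P(1)}{r},
\end{equation}
where $S_k$ is the value of $S$ in run $k$. The first term, standardized as in Theorem~\ref{t5}(ii), tends to $N(0,1)$. For $m=r$ the limit of the standardized estimator therefore has a nonzero mean. For $m=\lfloor r^{3/2}\rfloor$ even the rate $(mr)^{-1/2}$ fails.
\end{example}

\section{Conclusion and discussion}

For the corrected quadratic loss, both sampling schemes are covered by one deterministic inequality and the moment property \eqref{eq:scheme}. Any other scheme with independent terms satisfying \eqref{eq:scheme} is covered by the same proof. As in the theorems of \citet{Ju}, we have kept $p$ fixed, taken $\Sigma_{uu}$ as known, and assumed a lower bound on the sampling probabilities. Outside the i.i.d.\ model, nondegeneracy remains a hypothesis of the standardized limits. An extension to nonquadratic losses would also have to control the variation of the Hessian near $\hat\beta$.

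\appendix
\section{Proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem}]
The Hessian of $\ell_w$ is $H(I+B)$, and by \eqref{eq:normal} its gradient at $\hat\beta$ is $-HS$. Let $\rho\le1/4$, so that $\|B\|\le1/2$. The symmetric matrices $H(I+\theta B)$, $0\le\theta\le1$, are nonsingular, and hence positive definite like $H$. Thus $\ell_w$ has a unique minimizer, and $D+BD=S$. It follows that $\|D\|\le\|S\|+\|D\|/2$, whence
\[
\|D\|\le2\|S\|,\qquad \|D-S\|=\|BD\|\le2\|B\|\|S\|\le\rho .
\]
These bounds give \eqref{eq:point} when $\rho\le1/4$. When $\rho>1/4$, \eqref{eq:point} holds because its left sides are at most $1$ and $2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
We have $\|M_i\|^2\le2\|H^{-1}\|^2(\|W_i\|^4+e_i^4)$. Variances of independent terms add, so \eqref{eq:scheme} and Assumptions \ref{a1}--\ref{a3} give
\begin{equation}\label{eq:rho}
E_*\rho\le\sum_jE_*\|\xi_j(M)\|^2\le\frac{K_2}{r}\,\overline{\|M\|^2}\le\frac Cr .
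\end{equation}
By \eqref{eq:point}, $\|D\|\ge\Delta r^{-1/2}$ implies $4\rho\ge\Delta^2/r$. Apply Markov's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Put $s=2+\delta\le3$. Write $t^TS=\sum_jz_j$, where $z_j$ is $t^TH^{-1}\xi_j(g)$ minus its conditional mean. The variances $v_j=E_*z_j^2$ sum to $t^TVt$. Taylor's formula gives, for real $z$ and $v\ge0$,
\[
|e^{\ii z}-1-\ii z+z^2/2|\le\min(z^2,|z|^3)\le|z|^s,\qquad
|e^{-v/2}-1+v/2|\le\min(v,v^2)\le v^{s/2}.
\]
Since $v_j^{s/2}\le E_*|z_j|^s$, we get $|E_*e^{\ii z_j}-e^{-v_j/2}|\le2E_*|z_j|^s$. Two products of numbers in the unit disk differ by at most the sum of the distances between corresponding factors. Centering multiplies an absolute $s$th moment by at most $2^s\le8$. Hence, by independence and \eqref{eq:scheme},
\begin{equation}\label{eq:lin}
\big|E_*e^{\ii t^TS}-e^{-t^TVt/2}\big|\le2\sum_jE_*|z_j|^s
\le16\,\|H^{-1}t\|^sK_s\,r^{1-s}\,\overline{\|g\|^s}\le\frac{C\|t\|^{2+\delta}}{r^{1+\delta}} .
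\end{equation}
By \eqref{eq:point} and \eqref{eq:rho}, replacing $S$ with $D$ costs at most $C(1+\|t\|)/r$. This proves \eqref{eq:main}.

Under \eqref{eq:nd}, fix $u$ and take $t=V^{-1/2}u$. Then $t^TVt=\|u\|^2$ and $\|t\|=O_P(\sqrt r)$, so the right side of \eqref{eq:main} is $O_P(r^{-\delta/2})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
Assumption~\ref{a2} and the strong law force $E\|W\|^4<\infty$, and independence then gives $E\|U\|^4<\infty$. Thus $E\|G\|^2<\infty$ and $\max_i\|W_i\|^2=o_P(\sqrt n)$. Let $G_i=W_i(\epsilon_i-U_i^T\beta)$. Since $EG=-\Sigma_{uu}\beta$, we have $\hat\beta-\beta=H^{-1}(\bar G-EG)=O_P(n^{-1/2})$. Therefore
\begin{equation}\label{eq:unif}
\max_i\|g_i-G_i\|\le\|\hat\beta-\beta\|\max_i\|W_i\|^2=o_P(1).
\end{equation}

(i) The convergence follows from \eqref{eq:unif} and the law of large numbers. The limit satisfies $E(GG^T)\succeq\sigma^2E(WW^T)$, which is positive definite by Assumption~\ref{a1}.

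(ii) For a vector $u$ put $x_i=u^Tg_i$. By Jensen's inequality,
\begin{equation}\label{eq:var}
r\,u^TV_cu=\sum_i\pi_i\Big(\bar x-\frac{x_i}{n\pi_i}\Big)^2\ge\Big(\frac1n\sum_i|n\pi_i\bar x-x_i|\Big)^2 .
\end{equation}
Fix $k\ge1$, write $a_+=\max(a,0)$, and define
\[
h_n(u)=\frac1n\sum_i\big(\bar x_+/k-x_i\big)_+,\qquad h(u)=E\big((u^TEG)_+/k-u^TG\big)_+ .
\]
On the event $K_2=\max_i(n\pi_i)^{-1}\le k$, inequality \eqref{eq:var} gives $r\,u^TV_cu\ge h_n(u)^2$ once the sign of $u$ is chosen to make $\bar x\ge0$.

By \eqref{eq:unif} and the law of large numbers, $h_n(u)\to h(u)$ in probability. The convergence is uniform on the unit sphere, because $h_n$ has Lipschitz constant at most $2\overline{\|g\|}=O_P(1)$. Suppose that $h(u)=0$ for a unit vector $u$. Then $u^TG\ge(u^TEG)_+/k\ge0$ almost surely. By (i), $u^TG$ is not almost surely zero, so $u^TEG>0$. A multiple of $u$ now contradicts the hypothesis. Thus the continuous function $h$ has a minimum $\eta_k>0$ on the sphere, and
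\[
P\big(\lambda_{\min}(rV_c)<\eta_k^2/4\big)\le P(K_2>k)+o(1).
\]
Taking $k$ large and using Assumption~\ref{a3} gives $\|(rV_c)^{-1}\|=O_P(1)$. Finally, $(rV)^{-1}=H(rV_c)^{-1}H$.

(iii) If $u^TG\ge1$ almost surely, then by \eqref{eq:unif} all $x_i\ge1/2$ with probability tending to one. On this event take $\pi_i=x_i/(n\bar x)$, and otherwise take $\pi_i=1/n$. Assumption~\ref{a3} holds because $\bar x=O_P(1)$. On the same event, the equality in \eqref{eq:var} gives $u^TV_cu=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
Use subscripts $0$ and $1$ for the two steps, put $\theta=r_0/(r_0+r)$, and let $E'$ denote expectation given the data and the pilot sample. Then $S=\theta S_0+(1-\theta)S_1$, and $\rho\le\theta\rho_0+(1-\theta)\rho_1$ by convexity. By \eqref{eq:rho}, $\rho_0=O_P(1/r_0)$ and $E'\rho_1=O_P(1/r)$. Hence
\[
E'\rho=O_P(1/r),\qquad E'\|S-S_1\|\le\theta\big(\sqrt{\rho_0}+\sqrt{E'\rho_1}\big)=O_P(\sqrt{r_0}/r).
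\]
The rate follows from \eqref{eq:point}. For $t=V^{-1/2}u$, these two bounds, \eqref{eq:point}, and \eqref{eq:lin} applied to $S_1$ give
\[
\big|E'e^{\ii t^TD}-e^{-\|u\|^2/2}\big|=O_P\big(r^{-\delta/2}+\sqrt{r_0/r}\big).
\]
The left side is bounded, so it tends to zero in mean. We may therefore average over the pilot sample.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t5}]
The proofs of \eqref{eq:rho} and \eqref{eq:main} used only independence and \eqref{eq:scheme} about the sampling, and $K_s$ is bounded for $s\le2+\alpha$. They therefore apply to each run, with $V=a_n\Sigma/r$ and $\delta\le\alpha$. Let a subscript $k$ denote the run.

(i) By \eqref{eq:rho}, all $\rho_k\le1/4$ except with conditional probability at most $Cm/r$. On that event, Lemma~\ref{lem} gives
\[
\|\check\beta^{(m)}-\hat\beta\|\le\Big\|\frac1m\sum_kS_k\Big\|+\frac1m\sum_k\rho_k .
\]
The $S_k$ are independent and centered, so the right side has conditional mean at most $C\{(mr)^{-1/2}+r^{-1}\}$. Since $r^{-1}=O((mr)^{-1/2})$, Markov's inequality proves (i).

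(ii) Call the standardized estimator $Z_n$, and put $t=(mV)^{-1/2}u$. Then $u^TZ_n=\sum_kt^TD_k$. Also $\|t\|=O_P(\sqrt{r/m})$, because $a_n\ge1-q_n\to1$. By \eqref{eq:main},
\[
\big|E_*e^{\ii u^TZ_n}-e^{-\|u\|^2/2}\big|
\le m\big|E_*e^{\ii t^TD_1}-e^{-t^TVt/2}\big|
=O_P\big(\sqrt{m/r}+(mr)^{-\delta/2}\big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Details for Example \ref{ex:bias}]
For independent centered scalars, $E(\sum z_j)^4\le3(\sum Ez_j^2)^2+\sum Ez_j^4$. The data are bounded and $K_s\le2^s$, so \eqref{eq:scheme} with $s=2,4$ gives $E_*\rho_k^2\le C/r^2$. As $m=o(r^2)$, all $\rho_k\le1/4$ with probability tending to one. Lemma~\ref{lem} then gives
\[
D_k=S_k-B_kS_k+B_k^2D_k,\qquad |B_k^2D_k|\le2\rho_k^{3/2}.
\]
The last terms average to $O_P(r^{-3/2})$. The average of the $-B_kS_k$ has conditional variance at most $C/(mr^2)$ and conditional mean $-(a_n/r)H^{-2}\overline{W^2g}$. Since $a_n\to4/3$, this proves \eqref{eq:bias} with $c=-\frac43\cdot16^2E(W^2G)>0$. The standardized average of the $S_k$ tends to $N(0,1)$ for any $m$, by \eqref{eq:lin} and the $m$th power argument above.
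\end{proof}

\end{document}
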